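# The Price of Correlated Sampling in Medoid Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated Sequential Halving finds the medoid of $n$ points quickly by measuring all candidates against the same reference points. We ask what this sharing costs. For metric data we determine, up to constants in the exponent, the smallest probability of failing to return an $\alpha$-approximate medoid with $T$ distance computations. For $1<\alpha<2$ sharing is free, and the answer is $\exp(-\Theta(T/n))$ with or without it. For every $\alpha>2$, the best algorithm that shares its references among all candidates fails with probability $\exp(-\Theta(\sqrt T))$, while the optimum over all algorithms is $\exp(-\Theta(T/\log^2T))$. The optimum is attained by sharing each reference between just two candidates, which preserves the variance reduction due to correlation. Our main technical result is the matching lower bound. It allows arbitrary adaptive queries, and it holds for budgets up to an arbitrarily small power of $n$ below the point where zero error becomes possible.

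## 1 Introduction

The medoid of a dataset is the member with the smallest average distance to the others. Given points $x_1,\dots,x_n$ and a distance function $d$, write

$$\theta_i\triangleq\frac1n\sum_{j=1}^n d(x_i,x_j),\qquad \theta_*\triangleq\min_i\theta_i .$$

We call $x_i$ an *$\alpha$-medoid* if $\theta_i\le\alpha\theta_*$. Unless stated otherwise $d$ is a metric, and points may be repeated.

Fast medoid algorithms treat each point as a bandit arm, where pulling arm $i$ evaluates $d(x_i,x_J)$ for a random reference $J$ [2]. Baharav and Tse [1] observed that differences $\theta_i-\theta_j$ can be estimated far more accurately when the arms use the same references. Their algorithm, Correlated Sequential Halving (corrSH), gives every surviving arm the same ones. They note that this never worsens the standard bound for a pair of arms [1, §3.2], and they show that the joint dependence of many arms can bring further gains [1, Appendix B].

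This joint dependence can also do harm, since a few unlucky references can mislead the algorithm about every good arm at once. A guarantee for exact identification follows a single good arm and does not see this effect. It matters when the budget is too small to find the exact medoid and we still want a reasonable point. So we ask: *how much reliability is lost by sharing references among all arms, and how widely should a reference be shared?*

**Definition 1.** An algorithm is *fully correlated* if there is one sequence $J_1,J_2,\dots$, possibly random and chosen adaptively, such that the $t$-th pull of any arm $i$ evaluates $d(x_i,x_{J_t})$.

This class contains corrSH, RAND [3], the weighted sampling method of [15], and the elimination algorithm of [12] applied to distances.

### 1.1 Contribution

An algorithm has budget $T$ if it evaluates at most $T$ distances in every run. Define the error exponent

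$$\mathcal E(n,T,\alpha)\triangleq-\ln\ \inf_{\text{algorithms}}\ \sup_{\text{datasets}}\ \mathbb P(\text{the output is not an $\alpha$-medoid}).$$

The infimum is over all randomized adaptive algorithms with budget $T$. Define $\mathcal E_{\rm corr}$ by restricting it to fully correlated algorithms.

**Theorem 1.1.** *Fix $\alpha>1$ and $\gamma>0$. The constant $C$ and the implied constants below depend only on $\alpha$ and $\gamma$.*

*(a) If $\alpha<2$ and $Cn\log n\le T\le n^{2-\gamma}$, then $\mathcal E=\Theta(T/n)$ and $\mathcal E_{\rm corr}=\Theta(T/n)$.*

*(b) If $\alpha>2$, $h=\lfloor\alpha/2\rfloor$ and $C\le T\le n^{1+1/h-\gamma}$, then*

$$\mathcal E=\Theta\!\left(\frac{T}{\log^2T}\right)\qquad\text{and}\qquad \mathcal E_{\rm corr}=\Theta\big(\sqrt T\big).$$

The power $1+1/h$ cannot be increased, because a $2h$-medoid can be found deterministically with $O(n^{1+1/h})$ distances [5, Fact 1], [6]. For large $n$, part (b) says that failure probability $\delta$ costs $\Theta(\log\frac1\delta\,(\log\log\frac1\delta)^2)$ distances, and that full correlation raises this to $\Theta(\log^2\frac1\delta)$.

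The gap is visible at near-linear budgets. At $T=\Theta(n\log n)$, for any fixed $\alpha>2$, there is a dataset on the real line where corrSH misses an $\alpha$-medoid with constant probability. The algorithm of Section 2 misses with probability $\exp(-\Omega(n/\log n))$ on every metric dataset.

### 1.2 Theoretical Basis

We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, and $\log$ is base 2.

The square root has a simple cause. In a fully correlated run, every pull involves one of the first $\sqrt T$ references or one of at most $\sqrt T$ heavily pulled arms. If these few points are outliers, the algorithm learns nothing.

Now suppose that references are shared only within a duel between two arms, and that the duels form a tournament of $L\approx\log T$ rounds. When $\alpha>2$, a constant fraction of the points are good. One way for a bad point to win is that the typical survivor worsens by about $1/L$ in each round. A round spends about $T/L$ pulls, so this contributes about $T/L^3$ to the exponent per round, and $T/L^2$ in total. Theorem 2.1 shows that no other way is much more likely.

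The lower bound must produce this slow deterioration against every algorithm. The obstacle is the triangle inequality. If a point that first looked central turns out to be remote, then the points measured close to it must be remote too, and so must their neighbors. We show that all these forced corrections can be described in $T^{1-\Omega(1)}$ bits. A random dataset can therefore guess them at negligible cost in the exponent.

### 1.3 Related Works

Indyk [4] finds a $(1+\epsilon)$-medoid with constant probability using $O(n/\epsilon^2)$ distances, and compares two candidates on a common sample as we do. Knockout tournaments with growing match lengths go back at least to [13]. Chechik, Cohen and Kaplan [15] estimate every $\theta_i$ with polynomially small failure probability. Chang gave a Las Vegas $(2+\epsilon)$-approximation with linear expected cost [7], and determined the deterministic tradeoff between queries and approximation ratio [5]. These results locate the budgets for constant error and for zero error. To our knowledge, the optimal failure probability between the two was not known for $\alpha>2$.

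The rate $T/\log^2T$ is known for infinitely many independent Bernoulli arms. Grossman and Moshkovitz [8] proposed an algorithm with this rate, and Gong and Sellke [9] proved that it is optimal. Earlier subsampling methods needed $\log^2(1/\delta)$ pulls [11], and Theorem 1.1 shows that full correlation makes that loss unavoidable. Zhao et al. [10] proved that Sequential Halving with independent samples benefits from having many good arms. Saad, Blanchard and Verzelen [12] study the benefits of correlation for exact identification.

Our lower bound builds on two earlier ideas. The drift of a Bernoulli parameter over logarithmically many scales of the pull count comes from [8, 9]. The use of degree thresholds, and of a reserved set that hides a center at distance $1/2$ from most points, comes from [5]. Neither result implies ours. Chang's adversary defeats one deterministic algorithm at a time. The bandit bound does not cover algorithms that choose their references and exploit the triangle inequality, and such algorithms reach zero error with subquadratic budgets when $\alpha\ge4$.

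## 2 Paired Sequential Halving

The algorithm halves a list of candidates in each round. The two arms of a duel share their references, and different duels are independent. The first term of $t_r$ below pays for the typical error of a duel, and the second pays for its large deviations.

> **Algorithm 1: Paired Sequential Halving**
>
> 1. **Input:** budget $T$ and an integer $t\ge1$, with $T\ge18t$.
> 2. Set $L=\lfloor\log(T/(9t))\rfloor$. Draw a list of $2^L$ arms independently and uniformly from $[n]$.
> 3. **For** $r=1,\dots,L$:
>    - Split the list into consecutive pairs and set $t_r=\lceil t(2^{r/2}+2^r/L)\rceil$.
>    - For each pair, draw $t_r$ fresh independent uniform references.
>    - From each pair, keep the arm with the smaller total distance to its references. Ties go to the first arm.
> 4. **Return** the remaining arm $\hat\imath$.

**Definition 2.** Let $\rho_{ij}\sigma$ be the smallest sub-Gaussian constant of $d(x_i,x_J)-d(x_j,x_J)$ for $J\sim\mathrm{Unif}([n])$. When $i$ is the medoid, this is the quantity $\rho_j\sigma$ of [1].

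**Theorem 2.1.** *Let $d$ be any distance function, not necessarily a metric. Fix $\bar\theta$ and $\epsilon>0$, and let $p$ be the fraction of arms with $\theta_i\le\bar\theta$. Suppose $v>0$ satisfies*

$$\rho_{ij}\sigma\le v\left(1\vee\frac{\theta_j-\theta_i}{\epsilon}\right)\quad\text{whenever }\theta_i\le\bar\theta+\epsilon\text{ and }\theta_j>\theta_i. \tag{1}$$

*If $t\ge800v^2/\epsilon^2$, then Algorithm 1 evaluates at most $T$ distances, and*

$$\mathbb P(\theta_{\hat\imath}>\bar\theta+\epsilon)\le\exp\left(-\frac{T}{36t}\left(p\wedge\frac1{\log^2T}\right)\right).$$

The proof is in Appendix A. Noise enters only through the correlated constants $\rho_{ij}\sigma$. The exponent also grows with the fraction of good arms, until that fraction reaches $1/\log^2T$.

In a metric space, Hoeffding's lemma and the triangle inequality give

$$\rho_{ij}\sigma\le d(x_i,x_j)\le\theta_i+\theta_j. \tag{2}$$

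**Corollary 2.2.** *For each $\alpha>1$ there are $t$ and $c>0$ such that, for $T\ge 18t$, the following probabilities of missing an $\alpha$-medoid are achievable on every metric dataset.*

| | Algorithm 1 | A fully correlated algorithm |
|---|---|---|
| $\alpha>1$ | $\exp(-cT/(n\vee\log^2T))$ | $n\exp(-c\lfloor T/n\rfloor)$ |
| $\alpha>2$ | $\exp(-cT/\log^2T)$ | $(1+\sqrt T)\exp(-c\lfloor\sqrt T\rfloor)$ |

### 2.1 Lower bounds

We begin with the limit on fully correlated algorithms.

**Theorem 2.3.** *Let $\alpha>1$ and $1\le T\le(n/(12\alpha))^2$. For every fully correlated algorithm with budget $T$, there is a Euclidean dataset on which it misses an $\alpha$-medoid with probability at least $(4\alpha)^{-(2\sqrt T+1)}$.*

The next theorem places no restriction on how pairs are chosen.

**Theorem 2.4.** *Fix an integer $h\ge1$ and $\gamma,\eta>0$. There is a constant $C$ such that the following holds whenever $C\le T\le n^{1+1/h-\gamma}$. For every randomized algorithm with budget $T$, there are a metric dataset of diameter at most $h+1$ and a point $x_c$ in it such that:*

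1. *at least $(1-\eta)n$ points are within distance $1/2$ of $x_c$;*
2. *with probability at least $\exp(-CT/\log^2T)$, the output is at distance $h+1$ from at least $(1-\eta)n$ points.*

Below ratio 2, a standard planted-center argument suffices.

**Proposition 2.5.** *Fix $1<\alpha<2$ and $\gamma>0$. For large $n$ and $n\le T\le n^{2-\gamma}$, we have $\mathcal E=O(T/n)$.*

These three statements are proved in Appendix B.

*Proof of Theorem 1.1.* Part (a) follows from Corollary 2.2, Proposition 2.5 and $\mathcal E_{\rm corr}\le\mathcal E$. In part (b), Corollary 2.2 bounds both exponents from below, and Theorem 2.3 bounds $\mathcal E_{\rm corr}$ from above. On the event in Theorem 2.4, the approximation ratio is at least

$$\frac{(1-\eta)(h+1)}{1/2+\eta(h+1)}.$$

Since $\alpha<2h+2$, this exceeds $\alpha$ for small $\eta$. ∎

## 3 Consequences

### 3.1 Discussion on corrSH

In round $r=0,1,\dots$, corrSH has $|S_r|=\lceil n/2^r\rceil$ survivors. It draws $t_r=(1\vee\lfloor T/(|S_r|\lceil\log n\rceil)\rfloor)\wedge n$ common references without replacement and keeps the better half. Its first rounds therefore depend on very few references.

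**Proposition 3.1.** *Fix $\alpha>1$. For large $n$ and $n\log n\le T\le n^2$, there is a dataset on the real line on which corrSH misses an $\alpha$-medoid with probability at least $\exp(-C_\alpha T/(n\log n))$.*

*Proof.* Let $R=\lceil\log(4\alpha)\rceil$ and $b=\lceil n/2^R\rceil$. Put $b$ points at 1 and the rest at 0. A point at 1 has approximation ratio $(n-b)/b>\alpha$. If all references in the first $R$ rounds lie at 1, then $S_R$ consists exactly of the points at 1.

These rounds use at most $2^{R+1}T/(n\log n)$ references in total. For large $n$ each round uses at most $b/2$, so each draw lands at 1 with conditional probability at least $2^{-R-1}$. ∎

The proof also covers the variant that reuses samples from earlier rounds. The weakness is cheap to remove. Run corrSH and Algorithm 1 with budget $T$ each, evaluate both outputs exactly with $2n$ more distances, and return the better one. This combination satisfies both the exact identification bound of [1, Theorem 2.1] and Corollary 2.2.

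### 3.2 The median trick in a metric space

A standard way to boost the confidence of an estimator is to run it $n$ times and select a central result. The usual rule for general metric spaces examines all pairwise distances [14]. Our bounds give the number of distances needed to keep the failure probability exponentially small.

**Corollary 3.2.** *Suppose that at least $2n/3$ of $n$ points lie within distance $r>0$ of a target $z$, with $r$ and $z$ unknown. For every fixed $K\ge10$, the smallest budget that selects a point within $Kr$ of $z$ with probability $1-e^{-n}$ is $\Theta(n\log^2n)$.*

*Proof.* Let $f$ be the average distance from $z$ to the points. The triangle inequality gives

$$\theta_i-f\ge\tfrac23\big(d(x_i,z)-2r\big)-\tfrac13d(x_i,z),\qquad\text{so}\qquad d(x_i,z)\le4r+3(\theta_i-f).$$

Apply Theorem 2.1 with $\bar\theta=f+r$ and $\epsilon=r$, so that $p\ge2/3$. A point with $\theta_i\le\bar\theta+\epsilon$ lies within $10r$ of $z$. If also $\theta_j>\theta_i$, then $d(x_i,x_j)\le20r+3(\theta_j-\theta_i)$. Hence (1) holds with $v=23r$, and a budget of $O(n\log^2n)$ suffices.

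Conversely, apply Theorem 2.4 with $2h+1>K$, $\gamma=1/(2h)$ and $\eta=1/3$, taking $z=x_c$ and $r=1/2$. On the event described there, the output is at distance at least $h+1/2>Kr$ from $z$. This event has probability greater than $e^{-n}$ when $T$ is a small enough multiple of $n\log^2n$. ∎

## 4 Summary

For approximation ratios below 2, sharing references among all arms loses only a constant factor in the optimal error exponent. Above 2, it reduces the exponent from $T/\log^2T$ to $\sqrt T$. Sharing within pairs is optimal in both regimes. These results are theoretical, and we have not optimized constants or run experiments. We leave open the ratio $\alpha=2$, the dependence of the constants on $\alpha$, and the transition to zero error at budgets $n^{1+1/h-o(1)}$.

# Appendices

## A Proof of Theorem 2.1 and Corollary 2.2

Let $y_i$ be $(\theta_i-\bar\theta)/\epsilon$ clipped to $[0,1]$, and put $q_r=v/(\epsilon\sqrt{t_r})$. We first examine a single duel.

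**Lemma A.1.** *Conditionally on the contestants $i,j$ of a duel in round $r$, the winner's value of $y$ is stochastically dominated by $(y_i\wedge y_j)+R_r$, where $\mathbb P(R_r\ge z)=\exp(-z^2/(2q_r^2))$ for $z\ge0$. Moreover, for $\xi\ge0$,*

$$\mathbb E\,e^{\xi R_r}\le\exp\left(\sqrt{2\pi}\,\xi q_r+\xi^2q_r^2/2\right).$$

*Proof.* There is nothing to dominate if $y_i=y_j$, so suppose $z=y_j-y_i>0$. Then $\theta_i<\bar\theta+\epsilon$, and (1) gives

$$\frac{\theta_j-\theta_i}{\rho_{ij}\sigma}\ge\frac{(\theta_j-\theta_i)\wedge\epsilon}{v}\ge\frac{\epsilon z}{v}.$$

Thus $j$ wins with probability at most $\exp(-z^2/(2q_r^2))$. The winner's excess over $y_i$ is either $0$ or $z$, which proves the domination. Finally,

$$\mathbb E\,e^{\xi R_r}=1+\xi\int_0^\infty e^{\xi z-z^2/(2q_r^2)}\,dz\le\big(1+\sqrt{2\pi}\,\xi q_r\big)e^{\xi^2q_r^2/2}.\qquad∎$$

*Proof of Theorem 2.1.* The number of distances evaluated is

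$$\sum_{r=1}^L2^{L-r+1}t_r\le2^{L+1}\left(\frac{t}{\sqrt2-1}+t+1\right)\le9t\,2^L\le T.$$

Let $Y_r$ be the value of $y$ at the first entry of the list after round $r$. Set $\lambda=p\wedge L^{-2}$, $b_0=0$, and

$$b_r=b_{r-1}+\sqrt{2\pi}\,q_r+2^{r-1}\lambda q_r^2 .$$

We claim that for every real $z$,

$$\mathbb P(Y_r\ge z)\le\exp\big(-2^r\lambda(z-b_r)\big). \tag{3}$$

This holds for $r=0$ because $Y_0\in[0,1]$ and $\mathbb P(Y_0>0)=1-p\le e^{-\lambda}$.

In round $r$, the two contestants come from disjoint subtournaments, so their values are independent copies of $Y_{r-1}$. By induction, their minimum $M$ satisfies $\mathbb P(M\ge z)\le\exp(-2^r\lambda(z-b_{r-1}))$ for all $z$. Taking $R_r$ independent of $M$, Lemma A.1 gives

$$\mathbb P(Y_r\ge z)\le\mathbb P(M\ge z-R_r)\le e^{-2^r\lambda(z-b_{r-1})}\,\mathbb E\,e^{2^r\lambda R_r}\le e^{-2^r\lambda(z-b_r)}.$$

This proves (3). Since $q_r^2\le(2^{-r/2}\wedge L2^{-r})/800$, we have

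$$b_L\le\frac{\sqrt{2\pi/800}}{2^{1/4}-1}+\frac{\lambda L^2}{1600}<\frac12 .$$

Hence $\mathbb P(Y_L\ge1)\le\exp(-2^{L-1}\lambda)$. The theorem follows from $2^L>T/(18t)$ and $L\le\log T$. ∎

*Proof of Corollary 2.2.* We may assume $\theta_*>0$. Choose $1\le\beta<\alpha$ and let $p$ be the fraction of $\beta$-medoids. For the first row take $\beta=1$, so that $p\ge1/n$.

For the second row take $\beta=1+\alpha/2$. If $x_*$ is a medoid, then $\theta_i\le\theta_*+d(x_i,x_*)$, so the average of the $\theta_i$ is at most $2\theta_*$. Markov's inequality gives $p\ge1-2/\beta>0$.

Now set $\bar\theta=\beta\theta_*$ and $\epsilon=(\alpha-\beta)\theta_*$. For the pairs in (1), inequality (2) gives $\rho_{ij}\sigma\le2\alpha\theta_*+(\theta_j-\theta_i)$. Thus $v=3\alpha\theta_*$ is admissible, and Theorem 2.1 with $t=\lceil7200\alpha^2/(\alpha-\beta)^2\rceil$ proves the first column.

For the second column, measure a list of candidates against $k$ common independent uniform references and return the empirically best one. By (2), a candidate that is not an $\alpha$-medoid beats or ties a given $\beta$-medoid with probability at most

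$$\exp\left(-\frac{k(\alpha-\beta)^2}{2(\alpha+\beta)^2}\right).$$

For the first row, use all $n$ candidates and $k=\lfloor T/n\rfloor$. For the second, use $k=\lfloor\sqrt T\rfloor$ and $k$ independent uniform candidates, which include a $\beta$-medoid except with probability $e^{-pk}$. A union bound completes both cases. ∎

## B Lower bounds

In each proof we construct a random dataset whose law does not depend on the algorithm, and we bound the failure probability of every deterministic algorithm. Averaging over the coins of a randomized algorithm then gives one fixed dataset with the same bound. We identify points with their indices.

### B.1 Proof of Theorem 2.3

Choose $b=\lfloor n/(2\alpha)\rfloor$ outliers uniformly at random. Each outlier is at distance 1 from every other point, and the remaining points coincide. This is a regular simplex with one repeated vertex. An outlier has approximation ratio $(n-1)/b>\alpha$.

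Run the algorithm on the metric in which all distinct points are at distance 1. Let $X$ consist of its output, its first $\lfloor\sqrt T\rfloor$ references, and the arms pulled more than $\sqrt T$ times. Then $|X|\le2\sqrt T+1\le n/(4\alpha)$, and every pull involves a point of $X$.

If all points of $X$ are outliers, the algorithm sees the same answers on our dataset and returns an outlier. This has probability

$$\prod_{i=0}^{|X|-1}\frac{b-i}{n-i}\ge(4\alpha)^{-|X|}.\qquad∎$$

### B.2 Proof of Proposition 2.5

Let $\eta=(1/\alpha-1/2)/2$. Choose $c$ uniformly. For $z\ne c$, independently set $d(c,z)=1$ with probability $\eta$, and $d(c,z)=1/2$ otherwise. All other distances between distinct points are 1, so $d$ is a metric.

Run the algorithm on the all-ones metric as before. At least $n/3$ points other than its output appear in at most $4T/n$ queries. If $c$ is one of them, then all its queried distances equal 1 with probability at least $\eta^{4T/n}$. Independently, with probability at least $1/2$, at most $2\eta n$ of its other distances equal 1.

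In that case $\theta_c\le1/2+\eta+2T/n^2$, while the output has average distance at least $1-2/n$. For large $n$ the ratio exceeds $\alpha$. The failure probability is therefore at least $\eta^{4T/n}/6$. ∎

### B.3 Proof of Theorem 2.4

We first define a randomized responder that makes frequently queried points drift away from the rest. We then show that a random metric reproduces its behavior with probability $\exp(-O(T/\log^2T))$. Implied constants depend only on $h$ and $\gamma$, and $T$ is taken sufficiently large in terms of $h,\gamma,\eta$.

#### Parameters

By decreasing $\gamma$, we may assume $\gamma\le1/(2h)$. We may also assume $n\le T^2$. Otherwise, divide $[n]$ into $T$ nearly equal classes and make the points of each class coincide. This turns the algorithm into one for $T$ points, and passing back to $n$ points at most doubles $\eta$. In particular $\log n=\Theta(\log T)$. Set

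$$a=n^{\gamma/4},\qquad B=a^4\left(1\vee\frac Tn\right),\qquad D_j=\frac{B^j}{a^2}\quad(1\le j\le h),\qquad\kappa=\frac{\pi}{2\ln a}.$$

If $T\le n$ then $B^h\le\sqrt n\le T$, and if $T>n$ then $B\le n^{1/h}$. In both cases

$$B^h\le n\wedge T. \tag{4}$$

We define distributions $\nu_s$ on $\{1,\dots,h+1\}$ for $s>0$. In the window $D_j/a\le s\le D_j$, put

$$\nu_s(j)=\cos^2\phi,\qquad\nu_s(j+1)=\sin^2\phi,\qquad\phi=\kappa\ln(as/D_j).$$

The windows are disjoint. Outside them, $\nu_s$ is the point mass that makes $s\mapsto\nu_s$ continuous. Let $g(s)=1+|\{j\le h:s>D_j/a\}|$. We will use three properties:

- $\nu_s$ is supported on $\{1,\dots,g(s)\}$.
- If $s\ge D_j$, then $\nu_s$ gives no mass to $\{1,\dots,j\}$.
- For each $k$, the function $\sqrt{\nu_s(k)}$ is $\kappa$-Lipschitz in $\ln s$.

Fix a deterministic algorithm. We may assume that it queries only pairs of distinct points and never repeats a pair. After it names its output $o$, we make it query new pairs containing $o$ until $o$ has appeared in at least $D_h$ queries. By (4) this is possible, and there are at most $2T$ queries in total. Writing $s_x$ for the number of queries so far that contain $x$, we always have $\sum_xs_x\le4T$.

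Reserve a fixed set $Z$ of $\lceil4n/a\rceil$ points, and let $U=[n]\setminus Z$.

#### The responder

Let $G$ be a graph on $U$ with positive integer weights, and let $\operatorname{dist}$ be its shortest-path distance, which is infinite between components. Given labels $\ell:U\to\{1,\dots,h+1\}$, define a ceiling and a floor by

$$H(y)=\max_{u\in U}\{\ell(u)-\operatorname{dist}(u,y)\},\qquad F(y)=1\vee\max_{u\in U}\{\ell(u)-(1\vee\operatorname{dist}(u,y))\}.$$

Neither function decreases when labels rise or edges are added. The definitions and the triangle inequality give

$$1\le F\le H\le h+1,\qquad F\ge H-1,\qquad F(y)\ge H(x)-\operatorname{dist}(x,y)\quad(x\ne y). \tag{5}$$

Call $(G,\ell)$ *consistent* if every edge $\{x,y\}$ is a shortest path between its ends and has weight at most $H(x)\vee H(y)$.

**Lemma B.1.** *Let $(G,\ell)$ be consistent, with floor $F$ and ceiling $H$. Add any set of new edges $\{y,y'\}$, each of weight at least $F(y)\vee F(y')$. Every simple path from a point $x$ that has at least two edges, one of them new, has length at least $H(x)$. Consequently every old edge remains a shortest path.*

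*Proof.* Suppose the first new edge of the path starts at $y$. If $y\ne x$, the length is at least $\operatorname{dist}(x,y)+F(y)\ge H(x)$. If $y=x$, it is at least $F(x)+1\ge H(x)$. Applying this from both ends of an old edge proves the last claim. ∎

The responder maintains the graph $G$ of answered pairs inside $U$, weighted by their answers, with labels $\ell(x)=g(s_x)$. On a query $\{x,y\}$ it increments $s_x$ and $s_y$, updates the labels, and independently draws $V_{xy}\sim\nu_{s_x}$ and $V_{yx}\sim\nu_{s_y}$. It then answers as follows.

- **(R1)** If $x,y\in Z$, it answers $h+1$.
- **(R2)** If $x\in Z$ and $y\in U$, it answers $h+1/2$ when $V_{xy}=1$, and $h+1$ otherwise.
- **(R3)** If $x,y\in U$, it answers $\operatorname{dist}(x,y)\wedge W(x,y)$ and adds this edge to $G$, where

$$W(x,y)=\max\{V_{xy},V_{yx},F(x),F(y)\}. \tag{6}$$

Consistency is preserved. Raising labels cannot destroy it. A new edge has weight at most $H(x)\vee H(y)$, because $V_{xy}\le\ell(x)\le H(x)$ and likewise for $y$. It is a shortest path by (R3). If its weight equals the old distance between its ends, no distance changes. Otherwise Lemma B.1 protects the old edges.

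When the run ends, choose the first $c\in Z$ that minimizes $s_c$. Then

$$s_c\le aT/n\le D_1/a,$$

so all the draws $V_{cy}$ were 1, and $c\ne o$. Let $N\subseteq U$ be the set of points of $U$ that were queried with $c$, and raise their labels to $h+1$. From now on $G,\ell,F,H,W$ and $s_x$ refer to this final state, which is consistent.

#### Counting the corrections

Call an edge of $G$ *exceptional* if its weight differs from the final value of (6).

**Lemma B.2.** *In every run:*

1. *there are $O((n\wedge T)/a)$ points $y\in U$ with $H(y)>1$;*
2. *there are $O(T/a)$ exceptional edges;*
3. *every ball of radius $h$ in $G$ contains $O(n/a^2)$ points.*

*Proof.* Call an edge *primary* if, when it was added, its weight was strictly less than the distance between its ends. By induction, any other edge can be replaced by a walk of the same length that consists of at least two primary edges.

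A primary edge $\{x,y\}$ has weight at least $V_{xy}$. So for $j\le h$, at most $D_j$ primary edges at $x$ have weight at most $j$. Hence the number of primary walks from a given point with successive weights $w_1,\dots,w_k\le h$ is at most

$$B^{w_1+\dots+w_k}\,a^{-2k}. \tag{7}$$

There are fewer than $2^h$ nonempty weight sequences with sum at most $h$. Together with (4), this proves item 3. It also shows that a ball of integer radius $j\in[0,h]$ has at most $2^hB^j$ points.

Write $j_u=\ell(u)-1$. If $j_u\ge1$ and $u\notin N$, then $s_u>B^{j_u}/a^3$. Also $|N|B^h\le aT$ by (4). Therefore

$$\sum_{u:\,j_u\ge1}B^{j_u}\le4a^3T+aT\le5a^3T. \tag{8}$$

A point with $H(y)>1$ is within distance $j_u-1$ of some $u$ with $j_u\ge1$. By (8), the number of such points is at most $5\cdot2^ha^3T/B=5\cdot2^h(n\wedge T)/a$. This proves item 1.

Call a nonempty primary walk from $u$ *short* if it has length at most $j_u$ and is not a single edge of weight $j_u$. By (7), at most $2^hB^{j_u}/a^4$ short walks start at $u$, and none do if $j_u=0$. By (8), there are $O(T/a)$ short walks in total.

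Let $\{x,y\}$ be an exceptional edge of weight $w$. Floors never decrease, so $w<W(x,y)$. After possibly exchanging $x$ and $y$, one of the following holds.

- *Case $w<V_{xy}$.* The edge is not primary, and $w\le j_x$. Replacing it by primary edges gives a short walk from $x$ to $y$.
- *Case $w<F(x)$.* Since $w\ge1$, some $u$ satisfies $w+(1\vee\operatorname{dist}(u,x))\le j_u$. Follow a shortest path from $u$ to $x$, continue along the edge to $y$, and replace all edges by primary ones. If $u\ne x$, the walk has at least two edges and length at most $j_u$. If $u=x$, it has length at most $j_u-1$. In both cases it is short.

So some short walk visits $x$ and ends at $y$. Each short walk accounts for at most $h$ edges in this way, which proves item 2. ∎

Call $x\in[n]$ *busy* if $s_x>D_1/a$. There are at most $4T/a$ busy points. The *transcript* $\tau$ is the sequence of the responder's draws, and it determines the entire run. Its *summary* $A(\tau)$ lists:

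- the point $c$;
- the points where $H>1$, with their values of $F$ and $H$ (both equal 1 elsewhere);
- the exceptional edges, with their weights;
- the busy points, with their counts $s_x$.

By Lemma B.2, a summary has $O(T/a)$ entries of $O(\log n)$ bits each. Let $\mathcal A$ be the set of all lists of this format and size. It does not depend on the algorithm, and

$$\ln|\mathcal A|=O(T\log n/a). \tag{9}$$

#### The random metric

For an integer $m\ge1$, let

$$\mu_m=(1-\kappa^2)\,\nu_m+\kappa^2\,\mathrm{Unif}\{1,\dots,g(m)\}.$$

Draw $A$ uniformly from $\mathcal A$. For every ordered pair of distinct points, independently draw $V_{xy}\sim\mu_{s_x}$ if $A$ lists $x$ as busy, and set $V_{xy}=1$ otherwise. Define $d$ from $A$ and these draws as follows.

- On $U$, take the shortest-path metric of the complete graph with weights (6), except that the edges listed in $A$ receive their listed weights.
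- For $y\in U$, set $d(c,y)=H(y)-1/2$.
- For all other pairs that meet $Z$, use (R1) and (R2).

If the result is not a metric of diameter at most $h+1$ satisfying item 1 of Theorem 2.4, replace it by the metric with all nonzero distances equal to $1/2$. Write $\mathbb P$ for the law of this construction, and $\mathbb Q$ for the law of the responder.

For a transcript $\tau$ with $\mathbb Q(\tau)>0$, let $\Omega_\tau$ be the event that $A=A(\tau)$ and that the draws on all pairs queried in $\tau$ agree with $\tau$. These events are disjoint, because two distinct transcripts first differ in their draws for the same queried pair.

**Lemma B.3.** *On $\Omega_\tau$, no replacement occurs and $d$ agrees with every answer in $\tau$. Conditionally on $\Omega_\tau$, with probability at least $1/2$, the output is at distance $h+1$ from at least $(1-\eta)n$ points.*

*Proof.* On $\Omega_\tau$, every edge of $G$ receives its weight in $G$. Every other pair in $U$ receives a weight between $F(x)\vee F(y)$ and $H(x)\vee H(y)$. By Lemma B.1, $d$ agrees with the answers inside $U$. It agrees with the answers between $c$ and $N$ because $H=h+1$ on $N$. The remaining answers agree by construction.

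Next we check the triangle inequality, which holds inside $U$ by definition. Along an edge of $G$, the function $H$ changes by at most the edge weight. The same is true for any other pair in $U$, since its weight is at least $F(x)\ge H(x)-1\ge H(x)-H(y)$. Thus for distinct $x,y\in U$,

$$|H(x)-H(y)|\le d(x,y)\le H(x)\vee H(y)\le H(x)+H(y)-1 .$$

These are the triangle inequalities for $c,x,y$. A triangle with a vertex in $Z\setminus\{c\}$ has two sides in $\{h+1/2,h+1\}$ and a third side in $[1/2,h+1]$, so it is valid as well.

Hence $d$ is a metric of diameter at most $h+1$. By Lemma B.2, all but $O(n/a)$ points are within $1/2$ of $c$. So no replacement occurs, and the algorithm run on $d$ returns the same point $o$ as in $\tau$.

Finally, suppose $z\in U\setminus\{o\}$ has $d(o,z)<h+1$. If $o\in Z$, then $V_{oz}\le h$ by (R2). If $o\in U$, then $H(o)=h+1$, so by Lemma B.1 a shortest path from $o$ to $z$ either lies in $G$ or is a single new edge. Thus in all cases either $V_{oz}\le h$, or $o\in U$ and $\operatorname{dist}(o,z)\le h$.

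The second possibility covers $O(n/a^2)$ points by Lemma B.2. Among the queried pairs, at most $D_h\le n/a^2$ have $V_{oz}\le h$. Since $s_o\ge D_h$, each unqueried pair has $V_{oz}\le h$ with conditional probability at most $\kappa^2$. By Markov's inequality, with probability at least $1/2$ there are at most $2\kappa^2n$ such pairs. Counting $Z$ as well, at most $O(n/a+\kappa^2n)\le\eta n$ points are then closer to $o$ than $h+1$. ∎

#### Change of measure

It remains to compare $\mathbb P(\Omega_\tau)$ with $\mathbb Q(\tau)$.

**Lemma B.4.** *For every integer $m\ge1$, we have $\sum_{s=1}^m\chi^2(\nu_s\,\|\,\mu_m)\le C_1\kappa^2m$, where $C_1=585(h+1)^2$.*

*Proof.* Fix $s\le m$ and put $\omega=1+\ln(m/s)$. Both distributions are supported on $\{1,\dots,g(m)\}$, and on this set $\mu_m(k)\ge\kappa^2/(h+1)$. The Lipschitz property and the bound $|\nu_m(k)-\mu_m(k)|\le\kappa^2$ give

$$\big|\sqrt{\nu_s(k)}-\sqrt{\mu_m(k)}\big|\le\kappa\omega.$$

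Therefore

$$\begin{aligned}\chi^2(\nu_s\|\mu_m)&=\sum_k\Big(\sqrt{\nu_s(k)}-\sqrt{\mu_m(k)}\Big)^2\Big(1+\sqrt{\nu_s(k)/\mu_m(k)}\Big)^2\\&\le(h+1)\,\kappa^2\omega^2\big(2+\omega\sqrt{h+1}\big)^2\\&\le9(h+1)^2\kappa^2\omega^4 .\end{aligned}$$

To finish, use $\sum_{s\le m}(1+\ln(m/s))^4\le m\int_0^1(1-\ln z)^4\,dz=65m$. ∎

The final counts $s_x$ depend on the draws, so we need a bound that holds for all counts at once. Realize the responder by drawing independent values $V_x^{(s)}\sim\nu_s$ in advance, and using $V_x^{(s)}$ in the $s$-th query that contains $x$. Define

$$\Lambda_{x,m}=\prod_{s=1}^m\frac{\nu_s(V_x^{(s)})}{\mu_m(V_x^{(s)})}.$$

For fixed $x$ and $m$, independence and Lemma B.4 give

$$\mathbb E_{\mathbb Q}\,\Lambda_{x,m}=\prod_{s\le m}\big(1+\chi^2(\nu_s\|\mu_m)\big)\le e^{C_1\kappa^2m}.$$

By Markov's inequality and a union bound, with $\mathbb Q$-probability at least $1/2$ we have $\Lambda_{x,m}\le2n^2e^{C_1\kappa^2m}$ for all $x,m\in[n]$. Hence a set $\mathcal T$ of transcripts with $\mathbb Q(\mathcal T)\ge1/2$ satisfies

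$$\Lambda(\tau)\triangleq\prod_{x\text{ busy}}\Lambda_{x,s_x}\le(2n^2)^{4T/a}\,e^{4C_1\kappa^2T}. \tag{10}$$

A point that is not busy draws only the value 1 under both laws. It follows that

$$\mathbb P(\Omega_\tau)=\frac{\mathbb Q(\tau)}{|\mathcal A|\,\Lambda(\tau)}.$$

By disjointness, Lemma B.3, (9) and (10), the event in item 2 of Theorem 2.4 has probability at least

$$\frac12\sum_{\tau\in\mathcal T}\mathbb P(\Omega_\tau)\ge\frac14\exp\left(-4C_1\kappa^2T-O\!\left(\frac{T\log n}{a}\right)\right).$$

Since $a=n^{\gamma/4}$ and $\kappa=O(1/\log T)$, this is at least $\exp(-CT/\log^2T)$. ∎
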